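# A short proof of learning rates for classification with non-identical sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiao and Pan obtained learning rates for regularized kernel classifiers trained on independent samples with varying marginal distributions. We give a short, self-contained proof of their main theorem. Its probabilistic part is one exponential moment estimate for a fixed function, followed by a union bound. Three of the original hypotheses turn out to be unnecessary.

**Keywords** Binary classification · Non-identical sampling · Reproducing kernel Hilbert space · Learning rate

**Mathematics Subject Classifications (2020)** 68T05 · 62H30

## 1 Introduction

Let $(X,d)$ be a compact metric space of inputs and $Y=\{1,-1\}$ the set of labels. A probability measure $\rho$ on $Z=X\times Y$ is specified by a marginal $\rho_X$ and conditional distributions $\rho_x$, $x\in X$. The *misclassification error* of a classifier $\mathcal C:X\to Y$ is $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$. It is smallest for the *Bayes rule* $f_c=\operatorname{sgn}(f_\rho)$, where $f_\rho(x)=\int_Y y\,d\rho_x$ and $\operatorname{sgn}(0)=1$.

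**Definition 1** A *classifying loss* is a convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ whose smallest zero is $1$.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. From a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ and a parameter $\lambda>0$, Tikhonov regularization produces the classifier $\operatorname{sgn}(f_{\mathbf z,\lambda})$, where

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

For i.i.d. samples this scheme is well understood [1, 10, 12]. We work in the non-identical setting used for online algorithms in [5, 8]. The $z_i$ are independent, and the law $\rho^{(i)}$ of $z_i$ has the conditional distributions $\rho_x$ but its own marginal $\rho_X^{(i)}$. Fix $0<s\le1$, and norm the Hölder space $C^s(X)$ by $\|f\|_{C^s}=\|f\|_\infty+|f|_s$, where $|f|_s=\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$.

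**Definition 2** The marginals *converge polynomially*, with exponent $b>0$, if for some $C_b>0$,

$$\Big|\int_X f\,d\rho_X^{(i)}-\int_X f\,d\rho_X\Big|\le C_b\,i^{-b}\|f\|_{C^s},\qquad\forall f\in C^s(X),\ i\in\mathbb N.\tag{1.2}$$

Xiao and Pan [11, Theorem 3] derived learning rates for (1.1) under (1.2). Our purpose is to prove their theorem more simply. We first illustrate it with their two examples. In both, assume (1.2) and that $f_\rho\in C^s(X)$, $X\subset\mathbb R^n$ and $K$ is $C^\infty$. Let $0<\beta<1$, $0<\nu<\frac12$ and $0<\delta<1$. Put $\bar b=\min\{b,1\}$, and let $\ell_m=1+\log m$ if $b=1$ and $\ell_m=1$ otherwise.

**Theorem 1** *Let $\phi(t)=\max\{1-t,0\}$, and suppose that $\inf_{f\in\mathcal H_K}\{\|f-f_c\|_{L^1(\rho_X)}+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta$ for all $\lambda>0$. Take $\lambda=m^{-2\bar b/(1+2\beta)}$. Then with confidence $1-\delta$,*

$$\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le C\log\frac4\delta\,\max\Big\{\ell_m\,m^{-\frac{2\bar b\beta}{1+2\beta}},\ m^{-\frac12+\nu}\Big\},$$

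*where $C$ depends on neither $m$ nor $\delta$.*

**Theorem 2** *Let $\phi(t)=(1-t)^2$, and suppose that $\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_{L^2(\rho_X)}+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta$ for all $\lambda>0$. Take $\zeta=\max\{2(1-\beta),1\}$ and $\lambda=m^{-2\bar b/(\zeta+2\beta)}$. Then with confidence $1-\delta$,*

$$\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\le C\log\frac4\delta\,\max\Big\{\sqrt{\ell_m}\,m^{-\frac{\bar b\beta}{\zeta+2\beta}},\ m^{-\frac12+\nu}\Big\},$$

*where $C$ depends on neither $m$ nor $\delta$.*

*Remark 1* In [11] the hypothesis $f_\rho\in C^s(X)$ is printed only in the general theorem, but the examples cannot do without it. Let $X=[0,1]$ and $K\equiv1$. Let $\rho_X$ be Lebesgue measure and $\rho_X^{(i)}$ uniform on $\{1/i,\dots,i/i\}$. Label rational points $-1$ and irrational points $1$. All the other hypotheses hold, yet every observed label is $-1$ and the excess misclassification error is $1$.

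*Remark 2* The proof in [11] uses a four-part error decomposition, Bernstein's inequality, a uniform inequality for ratios, and a bound on the root of a five-term equation. For three of its steps it refers to [1]. The closest alternative we know is the oracle inequality of Steinwart and Christmann [9] for stationary samples. Its proof splits the loss of the comparison function into two parts, estimates them separately, and then treats a class of normalized losses. Such classes also appear in the recent treatment [7, Appendix B]. Guo and Shi [4] study non-i.i.d. classification by concentration techniques based on $\ell^2$-empirical covering numbers.

Here one elementary estimate, Lemma 2, serves for both the comparison function and the learned function. It is linear in the mean, so it survives averaging over $i$, rounding to a net and changing the marginal. No ratios are formed, and no equation has to be solved.

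*Remark 3* The projection, the comparison function and the use of nets are standard [1, 10]. Lemma 1 condenses the Hölder estimates of [11], whose underlying idea comes from [8]. Linearizing a variance condition to bound an exponential moment is known from work on the Bernstein and central conditions; see [2, Theorem 5.4] and [3, 6]. What we add is the pointwise inequality (3.7). It shows that the linearized condition passes from the projection of a function to the function itself, which is why one lemma suffices.

Section 2 states the general theorem. Section 3 contains the two lemmas, and Section 4 completes the proofs.

## 2 Main result for a general loss

Write $\mathcal E^\phi(f)=\int_Z\phi(yf(x))\,d\rho$ for the *generalization error*, and

$$Q(x,t)=\int_Y\phi(yt)\,d\rho_x=\frac{1+f_\rho(x)}2\,\phi(t)+\frac{1-f_\rho(x)}2\,\phi(-t).$$

As in [10, 11], the target $f_\rho^\phi:X\to[-1,1]$ is a measurable function such that $f_\rho^\phi(x)$ minimizes $Q(x,\cdot)$ for each $x$. The *projection* of a function $f$ is $\pi(f)=\max\{-1,\min\{f,1\}\}$. It has the same sign as $f$.

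We make five assumptions. First, for some $0<\beta<1$ the *regularization error* satisfies

$$D(\lambda):=\min_{f\in\mathcal H_K}\big\{\mathcal E^\phi(f)-\mathcal E^\phi(f_\rho^\phi)+\lambda\|f\|_K^2\big\}\le C_\beta\lambda^\beta,\qquad\forall\,0<\lambda\le1.\tag{2.1}$$

We denote the minimizer by $f_\lambda$.

The next two assumptions concern the kernel. Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ needed to cover the unit ball of $\mathcal H_K$. For some $r>0$,

$$\log\mathcal N(\eta)\le C_r\eta^{-r},\qquad\forall\eta>0,\tag{2.2}$$

$$K(x,x)-2K(x,x')+K(x',x')\le\kappa_s^2\,d(x,x')^{2s},\qquad\forall x,x'\in X.\tag{2.3}$$

The last two concern the loss. For some $p\ge1$,

$$\phi(t)\le C_p|t|^p,\qquad\forall\,|t|\ge1.\tag{2.4}$$

For some $0\le\tau\le1$ and $C_\tau>0$, the *excess loss* $g_f(x,y)=\phi(yf(x))-\phi(yf_\rho^\phi(x))$ satisfies

$$\int_Z g_f^2\,d\rho^{(i)}\le C_\tau\Big(\int_Z g_f\,d\rho^{(i)}\Big)^\tau,\qquad\forall\,\|f\|_\infty\le1,\ i\in\mathbb N.\tag{2.5}$$

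Finally, set $\omega_b(m)=\ell_m\,m^{-\bar b}$.

**Theorem 3** *Let $\phi$ be a classifying loss and $f_\rho\in C^s(X)$. Assume (1.2) and (2.1)–(2.5), and let $\zeta\ge\max\{(1-\beta)p,1\}$. For all $m\in\mathbb N$, $\lambda>0$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal E^\phi(\pi(f_{\mathbf z,\lambda}))-\mathcal E^\phi(f_\rho^\phi)\le\widetilde C\log\frac4\delta\,\max\Big\{\lambda^\beta,\ (m\lambda^{r/2})^{-\frac1{r+2-\tau}},\ \omega_b(m)\lambda^{-\zeta/2}\Big\},\tag{2.6}$$

*where $\widetilde C$ does not depend on $m$, $\lambda$ or $\delta$. In particular, for $\lambda=m^{-\gamma}$ the bound is*

$$\widetilde C\log\frac4\delta\,\max\Big\{m^{-\min\{\beta\gamma,\frac{1-r\gamma/2}{r+2-\tau}\}},\ \omega_b(m)\,m^{\gamma\zeta/2}\Big\}.$$

Theorem 3 of [11] is the case $\zeta=\max\{(1-\beta)p,(1-\beta)(q+1),1\}$, where $q$ is an assumed growth exponent of $\phi'$. We do not need that assumption on $\phi'$, nor the hypotheses $Q(\cdot,f_\rho^\phi(\cdot))\in C^s(X)$ and $\gamma\le2/r$ made there.

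## 3 Error analysis

The hypotheses of Theorem 3 are in force throughout this section. The letter $C$ denotes constants that depend only on the data in those hypotheses, and $a\lesssim a'$ means $a\le Ca'$. For a function $g$ on $Z$, write

$$Pg=\int g\,d\rho,\qquad P_ig=\int g\,d\rho^{(i)},\qquad\bar Pg=\frac1m\sum_{i=1}^mP_ig,\qquad P_{\mathbf z}g=\frac1m\sum_{i=1}^mg(z_i).$$

Thus $Pg_f=\mathcal E^\phi(f)-\mathcal E^\phi(f_\rho^\phi)$, and $P_ig_f\ge0$ by the definition of $f_\rho^\phi$.

### 3.1 Elementary bounds

The loss is convex and vanishes at its minimum point $1$, so it is nonincreasing on $(-\infty,1]$. Hence

$$g_{\pi(f)}\le g_f\quad\text{on }Z.\tag{3.1}$$

Let $R\ge1$. By convexity and $\phi\ge0$, the slopes of $\phi$ on $[-R,R]$ lie between $-\phi(-2R)/R$ and $\phi(2R)/R$. With $L=2^pC_p$, condition (2.4) gives

$$|\phi(t)-\phi(t')|\le LR^{p-1}|t-t'|,\qquad\forall\,t,t'\in[-R,R].\tag{3.2}$$

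In particular,

$$\|g_f\|_\infty\le2L\max\{1,\|f\|_\infty\}^p.\tag{3.3}$$

The left side of (2.3) equals $\|K(x,\cdot)-K(x',\cdot)\|_K^2$. So the reproducing property and the Cauchy–Schwarz inequality yield

$$\|\pi(f)\|_{C^s}\le\|f\|_{C^s}\le\Big(\sup_{x\in X}\sqrt{K(x,x)}+\kappa_s\Big)\|f\|_K,\qquad\forall f\in\mathcal H_K.\tag{3.4}$$

### 3.2 Bounding the drift

**Lemma 1** *Let $f\in C^s(X)$ and $R=\max\{1,\|f\|_\infty\}$. Then*

$$|Pg_f-\bar Pg_f|\lesssim\omega_b(m)\,R^{p-1}(R+|f|_s).$$

*Proof* By (3.2) and the formula for $Q$, for $t,t'\in[-R,R]$,

$$|Q(x,t)-Q(x',t')|\le LR^{p-1}\big(R\,|f_\rho|_s\,d(x,x')^s+|t-t'|\big).$$

A pointwise minimum of functions with a common Hölder constant has that same constant. Therefore

$$G(x):=\int_Yg_f(x,y)\,d\rho_x=Q(x,f(x))-\min_{|t|\le1}Q(x,t)$$

satisfies $|G|_s\le LR^{p-1}(2R|f_\rho|_s+|f|_s)$. Also $\|G\|_\infty\le2LR^p$ by (3.3). Apply (1.2) to $G$ and average over $i$, using $\sum_{i=1}^mi^{-b}\le1+\int_1^mt^{-b}\,dt\lesssim m\,\omega_b(m)$. □

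### 3.3 Bounding the sample error

Although (2.5) concerns only functions bounded by $1$, the next lemma holds for every bounded function.

**Lemma 2** *Let $f$ be bounded and measurable, let $\varepsilon,u>0$, and put $A=2\|g_f\|_\infty+C_\tau\varepsilon^{\tau-1}$. With confidence $1-2e^{-u}$,*

$$|P_{\mathbf z}g_f-\bar Pg_f|\le\frac12(\bar Pg_f+\varepsilon)+\frac{2Au}m.\tag{3.5}$$

*Proof* Write $g=g_f$ and $h=g_{\pi(f)}$. By (2.5),

$$P_ih^2\le A\,\varepsilon^{1-\tau}(P_ih)^\tau\le A(P_ih+\varepsilon).\tag{3.6}$$

Since $h\le g\le A/2$, we have pointwise

$$g^2-h^2=(g+h)(g-h)\le A(g-h).\tag{3.7}$$

Integrating (3.7) and adding (3.6) gives $P_ig^2\le A(P_ig+\varepsilon)$.

Let $\theta=\pm1/(2A)$. As $e^t\le1+t+t^2$ for $|t|\le1$,

$$P_ie^{\theta g}\le1+\theta P_ig+\theta^2P_ig^2\le\exp\Big\{\theta P_ig+\frac{P_ig+\varepsilon}{4A}\Big\}.$$

Multiplying over $i$ and using independence, we obtain

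$$\mathbb E\exp\Big\{m\theta(P_{\mathbf z}g-\bar Pg)-\frac{m(\bar Pg+\varepsilon)}{4A}\Big\}\le1.$$

By Markov's inequality, the expression in braces exceeds $u$ with probability at most $e^{-u}$. The two signs of $\theta$ together give (3.5). □

## 4 Deriving the learning rates

We apply the two lemmas first to $f_\lambda$ and then, through a net, to $\pi(f_{\mathbf z,\lambda})$.

*Proof of Theorem 3* Let $\varepsilon$ be the maximum in (2.6), and let $u=\log(4/\delta)>1$. The left side of (2.6) is at most $2L$ by (3.3), so we may assume $\varepsilon<1$. Then $\lambda<1$. The definition of $\varepsilon$ and the bound $\omega_b(m)\ge1/m$ give

$$\frac{\lambda^{-\zeta/2}}m\le\omega_b(m)\lambda^{-\zeta/2}\le\varepsilon,\qquad1\le(\varepsilon\sqrt\lambda)^{-r}\le m\varepsilon^{2-\tau}.\tag{4.1}$$

First consider $f_\lambda$. By (2.1) and (3.4), $\|f_\lambda\|_{C^s}\lesssim\lambda^{-(1-\beta)/2}$. Since $\zeta\ge(1-\beta)p$, it follows from (3.3), Lemma 1 and (4.1) that

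$$\|g_{f_\lambda}\|_\infty\lesssim m\varepsilon,\qquad|Pg_{f_\lambda}-\bar Pg_{f_\lambda}|\lesssim\varepsilon.$$

Also $\varepsilon^{\tau-1}\le m\varepsilon$, so Lemma 2 applies with $A\lesssim m\varepsilon$. Hence, with confidence $1-\delta/2$,

$$P_{\mathbf z}g_{f_\lambda}\le\tfrac32Pg_{f_\lambda}+Cu\varepsilon.\tag{4.2}$$

Next consider $f_{\mathbf z,\lambda}$. Comparison with $f=0$ in (1.1) shows that it lies in the ball $\|f\|_K\le\sqrt{\phi(0)/\lambda}$. By (2.2) and (4.1), this ball has a nonrandom $\varepsilon$-net $f_1,\dots,f_N$ in $C(X)$ with $\log N\lesssim m\varepsilon^{2-\tau}$. Apply Lemma 2 to each $\pi(f_j)$, with $u+\log N\lesssim um\varepsilon^{2-\tau}$ in place of $u$. This time $A\lesssim\varepsilon^{\tau-1}$ by (3.3). By the union bound, with confidence $1-\delta/2$,

$$\tfrac12\bar Pg_{\pi(f_j)}\le P_{\mathbf z}g_{\pi(f_j)}+Cu\varepsilon,\qquad j=1,\dots,N.$$

By (3.2), $g_{\pi(f_{\mathbf z,\lambda})}$ is uniformly within $L\varepsilon$ of some $g_{\pi(f_j)}$. By (3.4) and Lemma 1 with $R=1$, its means under $P$ and $\bar P$ differ by at most $C\omega_b(m)\lambda^{-1/2}\le C\varepsilon$. So on the same event,

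$$\tfrac12Pg_{\pi(f_{\mathbf z,\lambda})}\le P_{\mathbf z}g_{\pi(f_{\mathbf z,\lambda})}+Cu\varepsilon.\tag{4.3}$$

Finally, (3.1) and (1.1) give $P_{\mathbf z}g_{\pi(f_{\mathbf z,\lambda})}\le P_{\mathbf z}g_{f_\lambda}+\lambda\|f_\lambda\|_K^2$. This joins (4.3) to (4.2). With confidence $1-\delta$,

$$Pg_{\pi(f_{\mathbf z,\lambda})}\le3Pg_{f_\lambda}+2\lambda\|f_\lambda\|_K^2+Cu\varepsilon\le3D(\lambda)+Cu\varepsilon.$$

Since $D(\lambda)\le C_\beta\lambda^\beta\le C_\beta\varepsilon$, this is (2.6). □

The two examples, unlike Theorem 3, rely on published results. For a $C^\infty$ kernel on $X\subset\mathbb R^n$, condition (2.2) holds for every $r>0$ [13], and (2.3) holds for every $0<s\le1$ [14]. Moreover, $\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)$ is at most $Pg_f$ for the hinge loss and at most $\sqrt{Pg_f}$ for the least-square loss [12].

*Proof of Theorems 1 and 2* For the hinge loss take $f_\rho^\phi=f_c$, $p=1$, $\tau=0$, $C_\tau=4$ and $\zeta=1$. The loss is $1$-Lipschitz, so the approximation hypothesis implies (2.1).

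For the least-square loss take $f_\rho^\phi=f_\rho$ and $p=2$. Here $g_f=(f-f_\rho)(f+f_\rho-2y)$ has conditional mean $(f-f_\rho)^2$. Thus (2.5) holds with $\tau=1$ and $C_\tau=16$. The approximation hypothesis gives $D(\lambda)\lesssim\lambda^{2\beta}+\lambda^\beta\lesssim\lambda^\beta$ for $\lambda\le1$.

In both cases $\lambda=m^{-\gamma}$ with $\gamma=2\bar b/(\zeta+2\beta)$, so that $\omega_b(m)m^{\gamma\zeta/2}=\ell_m\,m^{-\beta\gamma}$. Choose $r$ so small that $\frac{1-r\gamma/2}{r+2-\tau}\ge\frac1{2-\tau}-\nu$. Theorem 3 and the inequalities of [12], applied to $\pi(f_{\mathbf z,\lambda})$, give the stated bounds. □
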